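# PESSIMISTIC MIXED-INTEGER BILEVEL OPTIMIZATION IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pessimistic bilevel problems whose follower chooses a mixed-integer point in a polytope with a right-hand side controlled by the leader. The optimistic integer linear problem is known to be polynomially solvable in fixed dimension. We prove that the pessimistic problem is NP-complete with one upper-level variable, two lower-level variables, and three lower-level constraints, if the number of coupling constraints may grow. We then give a fully polynomial approximation scheme for followers with a fixed number of variables and constraints. For linear data, it requires a fixed number of integer upper-level variables and relaxes only the coupling constraints. If the upper-level dimension is fixed, it extends to nonconvex Lipschitz objectives and coupling constraints, up to additive tolerances in these functions. Both schemes rest on a new theorem of parametric integer programming, which approximates the entire set of integer points of a moving polytope with a number of rounding operations that is independent of the accuracy. For pure integer problems of fixed dimension, the bound on the number of lower-level constraints can be dropped for two lower-level variables, but not for three unless P = NP.

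**Key words.** pessimistic bilevel problem, parametric integer programming, computational complexity, approximation scheme

**AMS subject classifications.** 90C11, 90C26, 90C60

## 1. Introduction

This paper is concerned with the problem

$$
(\mathcal{PB})\qquad
\begin{array}{ll}
\underset{x\in X}{\text{minimize}} & f(x)\\
\text{subject to} & g(x,y)\le 0\qquad \forall y\in\mathcal Y(x)=\arg\min\{h(x,y'):y'\in Y(x)\},
\end{array}
$$

where $X\subseteq\mathbb R^n$ consists of the mixed-integer points of a polytope and

$$
Y(x)=\{y\in\mathbb Z^{m_1}\times\mathbb R^{m-m_1}: Ay\le b+Bx\},\qquad A\in\mathbb Z^{q\times m}.
$$

A leader selects $x$, a follower answers with any $y\in\mathcal Y(x)$, and the coupling constraint must hold for every such answer. We represent $p$ coupling constraints by $g=\max\{g_1,\dots,g_p\}$. If $Y(x)$ is empty, the constraint holds vacuously.

This formulation was studied by Wiesemann, Tsoukalas, Kleniati, and Rustem [20]. They approximate and solve it without convexity assumptions when it is *independent*, that is, when $Y(x)$ does not vary with $x$. They leave the extension to dependent problems open. With integer variables, the difficulty of that extension is apparent in very small instances.

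*Example* 1.1. For an integer $K\ge2$, let $Y(x)=\{y\in\mathbb Z^2_+:Ky_1+(K+1)y_2=x\}$. Then

$$
\begin{aligned}
Y(K^2-K-1)&=\emptyset, & Y(K^2-1)&=\{(0,K-1)\},\\
Y(K^2)&=\{(K,0)\}, & Y(K^2+K)&=\{(K+1,0),(0,K)\}.
\end{aligned}
$$

The four decisions, and the four continuous relaxations, agree up to a relative error of order $1/K$. The follower's options are nevertheless entirely different. Neither a coarse grid on $X$ nor a relaxation of integrality detects this, and enumerating $X$ takes time exponential in $\log K$.

The standard way to isolate tractable integer problems is to fix the dimension, following Lenstra [13]. Kannan [10] and Eisenbrand and Shmonin [6] extended this theory to varying right-hand sides. In the form given in [6], the right-hand sides are divided into polynomially many pieces. On each piece, a bounded list of candidates contains a feasible integer point whenever one exists. Köppe, Queyranne, and Ryan [11] deduced that the optimistic integer linear bilevel problem is polynomially solvable in fixed dimension. Sugishita and Carvalho [19] study the cases in which only some of the dimensions are fixed.

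These methods, and the generating functions of Barvinok and Woods [2], also handle the pessimistic integer linear problem when $p$ is fixed. Each coupling constraint, however, requires its own family of polytopes to be free of integer points, and so $p$ enters the exponent of the running time. The same happens for nonlinear data: treating each cell of a grid on the lower-level space separately puts the number of cells into the exponent. Coupling constraints can be eliminated from continuous linear problems [9], but this enlarges the lower level.

On the negative side, Schöning [17] proved that two integer quantifiers followed by an arbitrary Boolean combination of linear constraints yield an NP-complete problem. Nguyen and Pak [15] proved hardness results in fixed dimension for three quantifiers, and for counting projected integer points in the difference of two polytopes with many facets. In bilevel terms, the latter construction uses a follower with a growing number of constraints. Their continued fraction construction [16] needs only a bounded number of inequalities, but it uses three quantifier blocks. For continuous linear problems, a fixed number of lower-level inequalities makes both the optimistic and the pessimistic formulation tractable [21].

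For nonlinear objectives, De Loera, Hemmecke, Köppe, and Weismantel [4] give a fully polynomial scheme for single-level integer polynomial maximization in fixed dimension. Mitsos [14] gives a global method for optimistic nonconvex mixed-integer bilevel problems, without a polynomial bound on its running time. We know of no earlier fully polynomial scheme for the dependent problem $\mathcal{PB}$ with an integer follower.

Our results are the following.

1. The integer linear pessimistic problem is NP-complete for $(n,m,q)=(1,2,3)$, with $p$ part of the input (Theorem 2.1). The follower merely picks a lattice point in a translated triangle.
2. For fixed $m$ and $q$, all of $Y(x)$ can be approximated to relative accuracy $\eta$ by piecewise affine functions of $x$ and of a bounded number of auxiliary integer variables. This number does not depend on $\eta$, and the construction takes time polynomial in the input length and $1/\eta$ (Theorem 3.1).
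3. For fixed $m$ and $q$, we obtain fully polynomial schemes for linear problems with a fixed number of integer upper-level variables (Theorem 4.1), and for nonconvex Lipschitz problems with fixed $n$ (Theorem 4.5). The linear scheme relaxes the coupling constraints, and the nonconvex scheme allows tolerances in $f$, $g$, and $h$. Integrality and the constraints defining $X$ and $Y(x)$ are never relaxed. For this class of feasible regions, the second scheme provides the extension asked for in [20].

For pure integer linear problems with fixed $n$ and $m$, we obtain the classification in Table 1.1.

*Table 1.1. Approximation is in the sense of (2.1) below. The hardness entries hold for every $n\ge1$ and $q\ge 2m-1$.*

| | $q$ fixed | $q$ part of the input |
|---|---|---|
| $m=1$ | polynomial | polynomial |
| $m=2$ | NP-complete; fully polynomial scheme | NP-complete; fully polynomial scheme |
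| $m\ge3$ | NP-complete; fully polynomial scheme | NP-complete; polynomial for each fixed $\eta$; no fully polynomial scheme unless P = NP |

Section 2 contains the hardness results. Section 3 proves the approximation theorem for $Y(x)$, and section 4 derives the solution procedures from it. Section 5 concludes.

## 2. Problem analysis

The following assumption is in force throughout.

(A1) The set $X$ consists of the points of a rational polytope at which prescribed coordinates are integral. The data $A,B,b$ are integral, and $\{y\in\mathbb R^m:Ay\le0\}=\{0\}$.

All data are encoded in binary. By (A1), the *feasible pairs* $(x,y)$, $x\in X$, $y\in Y(x)$, lie in a box of polynomial encoding length.

We call $\mathcal{PB}$ *linear* if $f(x)=c^\top x$, $h(x,y)=d^\top y$, and $g_1,\dots,g_p$ are affine, all with integer coefficients. We call it *pure integer* if all variables are integral. For rational $\eta\in(0,1)$, a decision $x\in X$ of a linear problem is *$\eta$-feasible* if $\mathcal Y(x)=\emptyset$ or

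$$
(1-\eta)\max_{y\in\mathcal Y(x)}g_i(x,y)+\eta\min_{y\in\mathcal Y(x)}g_i(x,y)\le0\qquad\forall i=1,\dots,p. \tag{2.1}
$$

Each constraint may thus be violated by at most $\eta$ times its own variation over the optimal responses to $x$. If the response is unique, $\eta$-feasibility is the same as feasibility.

We use three classical facts.

(F1) A linear function can be optimized in polynomial time over the mixed-integer points of a rational polytope if the number of integer variables is fixed. The number of continuous variables is arbitrary [13]. Systems with strict inequalities can be solved as well, by maximizing a common slack.

(F2) For a nonsingular $R\in\mathbb Q^{r\times r}$, one can compute in polynomial time a basis $v_1,\dots,v_r$ of $\mathbb Z^r$ with $\prod_j\|Rv_j\|_2\le2^{r(r-1)/4}|\det R|$ [12].

(F3) If $\bar y$ is the centroid of a convex body $P\subset\mathbb R^r$, then $\bar y+(\bar y-y)/r\in P$ for all $y\in P$ [3].

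Both of our reductions start from the following NP-complete problem [18], [8, problem AN2].

> SIMULTANEOUS INCONGRUENCES
> INSTANCE: Pairs of positive integers $(a_i,\beta_i)$, $i=1,\dots,p$.
> QUESTION: Is there an integer $x$ with $x\not\equiv a_i\pmod{\beta_i}$ for all $i$?

We set $M=2\beta_1\cdots\beta_p$. It suffices to search for $x$ in $X=\{0,\dots,M\}$.

### 2.1. Complexity of exact solutions

**THEOREM 2.1** (three variables). *Deciding the feasibility of the pure integer linear problem $\mathcal{PB}$ is NP-complete for $n=1$, $m=2$, and $q=3$, even if $Y(x)\ne\emptyset$ for all $x\in X$.*

We construct a triangle for which rounding up gives the exact integer minimum in $p$ different directions. As the triangle moves, each rounding error reveals one residue of $x$. Continued fractions were used to encode hard problems in [16], and one-sided rounding errors in [5]. The recurrence below is that of Hirzebruch–Jung continued fractions [7].

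*Proof.* For fixed $m$, a given $x$ can be checked by $p+1$ applications of (F1). Hence the problem is in NP. The reduction has three steps.

*Step 1: directions with prescribed residues.* Let $N=4p$, $c_i=a_i+1$, and $M_i=M/\beta_i$. For $i=1,\dots,p$, define

$$
\hat\omega_{4i-4}=(0,-1),\quad \hat\omega_{4i-3}=(1,-c_i),\quad \hat\omega_{4i-2}=(M_i,\,1-M_ic_i),\quad \hat\omega_{4i-1}=(-1,c_i),
$$

and let $\hat\omega_N=(0,-1)$. Direct calculation gives $\det(\hat\omega_j,\hat\omega_{j+1})=1$ for all $j$. Consequently $\hat\omega_{j-1}+\hat\omega_{j+1}=\hat k_j\hat\omega_j$ with integers $\hat k_j$, $0<j<N$. Choose $k_j\equiv\hat k_j\pmod M$ with $M+2\le k_j\le2M+1$, and set

$$
\omega_0=\hat\omega_0,\qquad\omega_1=\hat\omega_1,\qquad\omega_{j+1}=k_j\omega_j-\omega_{j-1}.
$$

By induction, $\det(\omega_j,\omega_{j+1})=1$ and $\omega_j\equiv\hat\omega_j\pmod M$. All these vectors have polynomial encoding length.

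*Step 2: the triangle.* For $\zeta\in\mathbb R^2$, write $\zeta[j]=\omega_j^\top\zeta$. Then

$$
\zeta[j-1]+\zeta[j+1]=k_j\zeta[j],\qquad 0<j<N. \tag{2.2}
$$

Since $k_j>2$, this sequence cannot attain a negative minimum at an interior index. Thus $\zeta[0],\zeta[N]\ge0$ implies $\zeta[j]\ge0$ for all $j$. Applying this to $\pm\zeta$ shows that $\zeta[0]=\zeta[N]=0$ only for $\zeta=0$. Therefore

$$
T=\{\zeta:\ \zeta[0]\ge0,\ \ \zeta[N]\ge0,\ \ \zeta[0]+\zeta[N]\le2(2M+1)^N\}
$$

is a triangle.

Fix $\xi\in\mathbb R^2$ and $0<j<N$, and suppose that $\gamma=\lceil\omega_j^\top\xi\rceil-\omega_j^\top\xi\ge1/M$. We claim that

$$
\min\{\omega_j^\top(y-\xi):y\in(\xi+T)\cap\mathbb Z^2\}=\gamma. \tag{2.3}
$$

For every $y$ in this set, $\omega_j^\top y$ is an integer not smaller than $\omega_j^\top\xi$. This proves "$\ge$".

For the converse, recall that $\omega_j,\omega_{j+1}$ form a basis of $\mathbb Z^2$. We can therefore choose $y\in\mathbb Z^2$ such that $\zeta=y-\xi$ satisfies $\zeta[j]=\gamma$ and $\gamma\le\zeta[j+1]<\gamma+1$. By (2.2),

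$$
\zeta[j-1]>(M+2)\gamma-\gamma-1\ge\gamma.
$$

Using (2.2) repeatedly, we see that the sequence is nondecreasing as the index moves away from $j$ in either direction, and that it grows by a factor of at most $2M+1$ per step. Hence $\zeta\in T$, which proves (2.3).

*Step 3: the bilevel problem.* Let $\xi(x)=(x,1)/M$, $Y(x)=(\xi(x)+T)\cap\mathbb Z^2$, and $d=0$. Impose the coupling constraints

$$
\omega_{4i-2}^\top(y-\xi(x))\ge1/\beta_i,\qquad i=1,\dots,p.
$$

Multiplication by $M$ makes all data integral. For integer $x$, let $r_i\in\{0,\dots,\beta_i-1\}$ be the residue of $x-c_i$ modulo $\beta_i$. Step 1 gives

$$
\omega_{4i-2}^\top\xi(x)\equiv\frac{M_i(x-c_i)+1}{M}\equiv\frac{r_i}{\beta_i}+\frac1M\pmod 1.
$$

The corresponding rounding error is $\gamma_i=(\beta_i-r_i)/\beta_i-1/M\ge1/M$. By (2.3), the set $Y(x)$ is nonempty, and the $i$th coupling constraint holds on all of it if and only if $\gamma_i\ge1/\beta_i$. This is equivalent to $r_i\ne\beta_i-1$, that is, to $x\not\equiv a_i\pmod{\beta_i}$. ∎

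*Remark* 2.2. With one more lower-level variable, the leader's variable can be continuous and the follower's objective nonzero. Let the follower also maximize an integer $y_3\in[x-1,x]$. The coupling constraint $x\le y_3$ then forces $x$ to be integral. The hardness entries of Table 1.1 follow from Theorem 2.1 by adding variables that are fixed to zero.

### 2.2. A limit to approximation

The violations in the preceding proof are exponentially small relative to the size of the triangle. If $q$ may grow and $m\ge3$, the problem remains hard for inverse polynomial violations. The proof places several polytopes over points in convex position, a device that we take from [15].

**PROPOSITION 2.3.** *Consider pure integer linear problems with $n=1$, $m=3$, and arbitrary $q$. Unless P = NP, no algorithm that is polynomial in the input length and $1/\eta$ finds an $\eta$-feasible decision for every feasible instance.*

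*Proof.* Let $P\subset\mathbb R^4$ be the convex hull of the points $(x,0,0,0)$ and $(x,i,i^2,(x-a_i)/\beta_i)$, where $x\in\{0,M\}$ and $i=1,\dots,p$. Since the dimension is fixed, an inequality description of $P$ can be computed in polynomial time. Set $Y(x)=\{y\in\mathbb Z^3:(x,y)\in P\}$, $d=0$, and

$$
g_i(x,y)=1-(y_2-2iy_1+i^2).
$$

The expression in parentheses equals $(j-i)^2$ at $(y_1,y_2)=(j,j^2)$. On $P$ it therefore lies in $[0,p^2]$, and it vanishes only where $y=(i,i^2,(x-a_i)/\beta_i)$. Thus $\max_{Y(x)}g_i$ equals $1$ if $x\equiv a_i\pmod{\beta_i}$, and it is nonpositive otherwise. For $\eta=1/(p^2+1)$, the $\eta$-feasible decisions are exactly the feasible ones, and these are the solutions of the incongruences. ∎

## 3. Parametric approximation of the lower-level feasible region

For a compact set $S\subset\mathbb R^m$, let $\Delta(S)=\operatorname{conv}S-\operatorname{conv}S$. We call a finite subset $S'\subseteq S$ an *$\eta$-net* of $S$ if

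$$
S\subseteq S'+\eta\,\Delta(S).
$$

In particular, $S'$ is empty if and only if $S$ is. For nonempty $S$, every affine function $\psi$ satisfies

$$
\max_S\psi\le\max_{S'}\psi+\eta\Big(\max_S\psi-\min_S\psi\Big). \tag{3.1}
$$

For a single set, (3.1) is essentially the kernel property of Agarwal, Har-Peled, and Varadarajan [1]. We need nets for all the sets $Y(x)$ at once, and we construct them in each of the following settings.

(S1) The numbers $m$ and $q$ and the number of integer upper-level variables are fixed.

(S2) The problem is pure integer, $n$ is fixed, and $m\le2$.

(S3) The problem is pure integer, and $n$, $m$, and $\eta$ are fixed.

From now on, a *constant* depends only on the fixed quantities, and *polynomial* means polynomial in the input length and $1/\eta$.

**THEOREM 3.1** (parametric nets). *Assume (A1) and one of (S1)–(S3). One can compute in polynomial time a family of cells $C$ and, for each cell, a list $\Phi_C$ of rational affine maps. Each cell is described by weak and strict linear inequalities in $(x,w)$, where the dimension of $w$ is bounded by a constant. The following properties hold.*

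1. *For every $x\in X$, there are a cell $C$ and an integer vector $w$ with $(x,w)\in C$.*
2. *If $x\in X$, $w$ is integral, and $(x,w)\in C$, then $\{\phi(x,w):\phi\in\Phi_C\}$ is an $\eta$-net of $Y(x)$.*

As in [13, 10, 6], we use a reduced basis and recurse on lattice hyperplanes. A direct recursion would visit a number of hyperplanes that grows with $1/\eta$, and each of them would need its own integer variables. We show instead that a single grid serves all slices of the polytope, except for slices that lie in a constant number of hyperplanes.

### 3.1. Short programs

Let $t$ be an affine function of $x$ with a constant number of components that determines the right-hand side $b+Bx$. We take $t=x$ if $n$ is fixed and $t=b+Bx$ otherwise.

A *program* maintains a vector $z=(t,w)$, where $w$ is initially empty. It proceeds in rounds of two kinds.

- In a *test*, it writes down a list of rational affine functions of $z$ and learns all their signs.
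- In a *rounding*, it writes down one rational affine function $\psi$ and appends $\lfloor\psi(z)\rfloor$ to $w$.

The program treats $z$ as a vector of symbols: its computations depend only on the problem data, on $\eta$, and on the signs it has learned. It outputs a list of affine maps of $z$. We call the program *short* if, for every $x\in X$, it uses at most a constant number of rounds and polynomial time.

**LEMMA 3.2.** *Given a short program, one can compute in polynomial time a family of cells, one for each sequence of test outcomes that occurs for some $x\in X$. For $x\in X$ and integral $w$, the pair $(x,w)$ lies in a cell if and only if the run on $x$ has the corresponding outcomes and produces the roundings $w$.*

*Proof.* We follow all runs simultaneously. A rounding adds an integer variable $w_j$ and the inequalities $w_j\le\psi(z)<w_j+1$.

For a test with $s$ functions, we split each current cell according to the sign of one function at a time. After each split, we use (F1) to discard the cells that contain no $(x,w)$ with $x\in X$ and $w$ integral. The dimension of $z$ is bounded by a constant $D$, and $s$ affine functions on $\mathbb R^D$ realize $O(s^D)$ sign vectors. Each round therefore multiplies the number of cells by at most a polynomial, and the number of rounds is bounded by a constant. ∎

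### 3.2. The pure integer case

We describe a recursive program that computes an $\eta$-net of

$$
S=\{y\in\mathbb Z^r:Ay\le b(z)\},\qquad r\le m.
$$

In this subsection, $A\in\mathbb Z^{q\times r}$ is any matrix with $\{y:Ay\le0\}=\{0\}$, and $A_i$ denotes its $i$th row. The function $b(z)$ is affine and takes integer values on every run that reaches the call. We write $\mathrm e$ for the vector of ones. The program uses the parameters

$$
\rho=\frac1{2m+2},\qquad\kappa=m^22^{m^2},\qquad K(\alpha)=\Big\lceil\frac\kappa\alpha\Big\rceil+1,\qquad\theta(\alpha)=\frac{\rho}{(m+1)!\,(2K(\alpha))^m}
$$

and the decreasing sequence of scales

$$
\alpha_0=\frac\rho{4m},\qquad\alpha_{i+1}=\frac{\eta\rho\,\theta(\alpha_i)}{2m},\quad i=0,\dots,m.
$$

For fixed $m$, the number $1/\alpha_{m+1}$ is bounded by a polynomial in $1/\eta$.

**Algorithm 1.** If $r=0$, test whether $b(z)\ge0$, and return the single point or the empty list accordingly. Otherwise, proceed as follows.

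1. **Shape.** Let $s(y)=b(z)+\frac12\mathrm e-Ay$ and $P=\{y\in\mathbb R^r:s(y)\ge0\}$, so that $S=P\cap\mathbb Z^r$. In one test, compare every slack $s_i$ at every basic solution of this system with $0$ and with $2^{-1},2^0,\dots,2^J$, where $2^J$ is an a priori upper bound on these slacks. This identifies the vertices of $P$. If $P=\emptyset$ or $\max_Ps_i<1/2$ for some $i$, return the empty list. Otherwise, take powers of two $u_i$ with $u_i/2\le\max_Ps_i\le u_i$, and define the norm $\|y\|=\max_i|A_iy|/u_i$.

2. **Coordinates.** Among the rows $A_i/u_i$, choose $r$ that form a matrix $R$ with maximal $|\det R|$. Compute the basis $v_1,\dots,v_r$ of (F2), ordered so that the lengths $\ell_j=\|v_j\|$ are nondecreasing. With $r$ roundings, round down the coordinates of one vertex of $P$ in this basis. Use the resulting lattice point as the origin and $v_1,\dots,v_r$ as the coordinate vectors. We keep the symbols $A$, $b$, $s$, $P$, $S$, and $\|\cdot\|$ in the new coordinates.

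3. **Flat case.** If $\ell_r>\alpha_0$, recurse on the hyperplanes $y_r=k$ for all integers $|k|\le K(\alpha_0)$, and return the union of the lists.

4. **Grid.** Choose $i\in\{0,\dots,m\}$ such that $(\alpha_{i+1},\alpha_i]$ contains no $\ell_j$. This is possible because $r\le m$. Put $K=K(\alpha_i)$, $\theta=\theta(\alpha_i)$, and $\sigma=\alpha_{i+1}$. Call coordinate $j$ *coarse* if $\ell_j>\alpha_i$ and *fine* if $\ell_j\le\sigma$. For fine $j$, let $D_j=\lfloor\sigma/\ell_j\rfloor$. Let $G$ consist of all $y\in\mathbb Z^r$ with
$$
|y_j|\le K\quad(j\text{ coarse}),\qquad y_j\in D_j\mathbb Z,\ \ |y_j|\le\kappa/\ell_j+1+D_j\quad(j\text{ fine}).
$$
Determine $G\cap P$ in one test. If all coordinates are coarse or all are fine, return $G\cap P$.

5. **Exceptional slices.** Compute the hyperplanes of Lemma 3.5 below and recurse on each of them. Return $G\cap P$ together with the resulting lists.

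To recurse on a hyperplane, we parametrize its integer points as $y^1+Wy'$, $y'\in\mathbb Z^{r-1}$, and call the algorithm with $AW$ and $b(z)-Ay^1$. The new system again has $q$ rows and satisfies our requirements. All output points are mapped back to the original coordinates, where they are affine functions of $z$.

Every point of $S$ has all slacks at least $1/2$, so step 1 returns the empty list only if $S=\emptyset$. The next lemma describes the geometry after step 2.

**LEMMA 3.3.** *Let $\bar y$ be the centroid of $P$.*

1. *The diameter of $P$ is at most $1$. If $s(y)\ge\beta u$ and $\|y'-y\|\le\beta$, then $y'\in P$.*
2. *We have $s(\bar y)\ge\rho u$.*
3. *Every $y\in P$ satisfies $|y_j|\le\kappa/\ell_j+1$ for all $j$.*
4. *If $\ell_r\le\alpha_0$, then $\Delta(S)$ contains every vector of norm at most $\rho$.*

*Proof.* The first assertion follows from the definition of the norm and from $0\le s\le u$ on $P$.

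Each slack is positive somewhere on $P$, so $P$ has an interior point. By (F3), we have $(r+1)s_i(\bar y)\ge s_i(y)$ for all $y\in P$. Maximizing over $y$ gives the second assertion.

We prove the third assertion in the coordinates that precede step 2. By Cramer's rule and the maximality of $|\det R|$, each row $A_i/u_i$ is a combination of the rows of $R$ with coefficients in $[-1,1]$. Hence $\|Ry\|_\infty\le\|y\|\le r\|Ry\|_\infty$. For $y=\sum_jk_jv_j$ with real $k_j$, Cramer's rule, Hadamard's inequality, and (F2) yield

$$
|k_j|\,\|Rv_j\|_2\le2^{r(r-1)/4}\|Ry\|_2,
$$

and therefore $|k_j|\ell_j\le\kappa\|y\|$. We apply this to the difference between a point of $P$ and the vertex chosen in step 2. The difference has norm at most $1$, and the new coordinates of the vertex lie in $[0,1)$. The assertion follows.

If $\ell_r\le\alpha_0$, then every point of $\mathbb R^r$ is within distance $m\alpha_0=\rho/4$ of a lattice point. Let $\psi$ be a linear functional of dual norm one, and choose $v$ with $\|v\|=\psi(v)=1$. A lattice point within $\rho/4$ of $\bar y+\frac34\rho v$ belongs to $S$ by the first two assertions, and its $\psi$-value is at least $\psi(\bar y)+\rho/2$. As $\psi$ was arbitrary, $\operatorname{conv}S$ contains the ball of radius $\rho/2$ around $\bar y$. This proves the last assertion. ∎

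Suppose now that the algorithm reaches step 4, and let $\nu$ be the number of coarse coordinates. By Lemma 3.3, the coarse part of every point of $P$ lies in $[-K,K]^\nu$. We call $k\in\mathbb Z^\nu$ *deep* if some $y^*\in\mathbb R^r$ with coarse part $k$ satisfies $s(y^*)\ge\theta u$.

**LEMMA 3.4** (deep slices). *Every $y\in S$ with a deep coarse part lies in $(G\cap P)+\eta\Delta(S)$.*

*Proof.* Take $y^*$ as in the definition, and put $\mu=\eta\rho/2$ and $y'=(1-\mu)y+\mu y^*$. The point $y'$ has the same coarse part as $y$, and it satisfies $s(y')\ge\mu\theta u$ and $\|y'-y\|\le\mu$.

Round each fine coordinate $y'_j$ down to a multiple of $D_j$. Since $D_j\ell_j\le\sigma$, the resulting point $y''$ satisfies $\|y''-y'\|\le m\sigma=\mu\theta$. By parts 1 and 3 of Lemma 3.3, we have $y''\in G\cap P$. Finally, $\|y-y''\|\le2\mu=\eta\rho$, and part 4 of that lemma gives $y-y''\in\eta\Delta(S)$. ∎

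The next lemma keeps the number of roundings independent of $\eta$. It combines linear programming duality with the familiar fact that a full-dimensional lattice simplex cannot have small volume.

**LEMMA 3.5** (exceptional slices). *Assume that $0<\nu<r$, and that $q$ is bounded by a constant, or $m\le2$, or $\eta$ is fixed. With one test and polynomial time, one can find at most a constant number of lattice hyperplanes whose union contains every $y\in S$ whose coarse part is not deep.*

*Proof.* Consider the polytope

$$
\Lambda=\{\lambda\in\mathbb R^q_+:\ \lambda^\top u=1,\ \ (\lambda^\top A)_j=0\text{ for all fine }j\}.
$$

Its vertices have at most $r-\nu+1\le m$ nonzero entries. There are thus at most $(q+1)^m$ of them, and they can be listed in polynomial time. For $\lambda\in\Lambda$, the value $\lambda^\top s(y)$ depends on $y$ only through its coarse part $k$. We denote this affine function by $\varphi_\lambda(k)$. Linear programming duality gives

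$$
\max\{\beta:\ s(y)\ge\beta u\text{ for some }y\in\mathbb R^r\text{ with coarse part }k\}=\min_{\lambda\in\Lambda}\varphi_\lambda(k), \tag{3.2}
$$

since the problem on the left is feasible and its value is at most $1$.

In one test, we compare $\varphi_\lambda(k)$ with $0$ and with $\theta$ for all vertices $\lambda$ and all $k\in\mathbb Z^\nu\cap[-K,K]^\nu$. This determines the sets

$$
E_\lambda=\{k\in\mathbb Z^\nu\cap[-K,K]^\nu:\ 0\le\varphi_\lambda(k)<\theta\}.
$$

By (3.2), the coarse part of a point of $S$ is deep or belongs to some $E_\lambda$. Moreover, the coarse part $\bar k\in[-K,K]^\nu$ of $\bar y$ satisfies

$$
\varphi_\lambda(\bar k)\ge\rho\qquad\forall\lambda\in\Lambda. \tag{3.3}
$$

We claim that each $E_\lambda$ lies in a hyperplane of $\mathbb R^\nu$. Otherwise, it contains $\nu+1$ affinely independent points. The barycentric coordinates of $\bar k$ with respect to these points are quotients of determinants. The denominator is a nonzero integer, and each numerator has absolute value at most $\nu!(2K)^\nu$. It follows that

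$$
\varphi_\lambda(\bar k)<(\nu+1)!\,(2K)^\nu\theta\le\rho,
$$

which contradicts (3.3).

If $q$ is bounded by a constant, we compute for each nonempty $E_\lambda$ a lattice hyperplane containing it, and we take its preimage in $\mathbb R^r$.

If $m\le2$, then $\nu=1$. By (3.2), the test identifies the interval of integers $k$ for which $P$ meets the hyperplane $y_r=k$. We claim that only the two endpoints of this interval can fail to be deep. Indeed, if another of its points belonged to some $E_\lambda$, then $\varphi_\lambda(k\pm1)\ge0$ would force the slope of $\varphi_\lambda$ to be smaller than $\theta$ in absolute value. This would give $\varphi_\lambda(\bar k)<(1+2K)\theta\le\rho$, contrary to (3.3). Hence two hyperplanes suffice.

If $\eta$ is fixed, then $K$ is bounded by a constant, and we take all hyperplanes $y_r=k$ with integer $|k|\le K$. ∎

**PROPOSITION 3.6.** *If $q$ is bounded by a constant, or $m\le2$, or $\eta$ is fixed, then Algorithm 1 is a short program, and its output is an $\eta$-net of $S$.*

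*Proof.* All output points belong to $S$. We prove the net property by induction on $r$, the case $r=0$ being clear. If the algorithm recurses on a hyperplane $H$, then the points of $S\cap H$ are covered, because $\Delta(S\cap H)\subseteq\Delta(S)$.

In step 3, the hyperplanes contain all of $S$ by Lemma 3.3. In step 4, if all coordinates are coarse, then $G\cap P=S$. If all are fine, then the only slice is deep, since $s(\bar y)\ge\rho u\ge\theta u$, and Lemma 3.4 applies. In the remaining case, Lemmas 3.4 and 3.5 together cover $S$.

Each call uses at most three tests and $m$ roundings, and it makes at most a constant number of recursive calls. The depth of the recursion is at most $m$. The total number of rounds is therefore bounded by a constant, and all encoding lengths, as well as $J$, remain polynomial. Finally, $D_j\ell_j\ge\sigma/2$ implies

$$
|G|\le(2K+1)^\nu(4\kappa/\sigma+5)^{r-\nu},
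$$

so all lists have polynomial length. ∎

### 3.3. Continuous variables

*Proof of Theorem* 3.1. By Lemma 3.2, it suffices to give a short program that outputs an $\eta$-net of $Y(x)$. In the settings (S2) and (S3), Proposition 3.6 provides one.

Consider (S1), and write $y=(y^{\mathrm I},y^{\mathrm C})$ for the integer and continuous parts. By (A1), the columns of $A$ that belong to $y^{\mathrm C}$ are linearly independent. Call a set $I$ of $m-m_1$ rows a *basis* if the corresponding square submatrix of these columns is nonsingular. Let $\pi_I(y^{\mathrm I})\in\mathbb R^m$ be the point with integer part $y^{\mathrm I}$ at which the rows in $I$ are tight. It is an affine function of $(t,y^{\mathrm I})$. For each nonempty family $\mathcal I$ of bases, put

$$
S_{\mathcal I}=\{y^{\mathrm I}\in\mathbb Z^{m_1}:\ A\pi_I(y^{\mathrm I})\le b+Bx\ \ \forall I\in\mathcal I\}.
$$

For fixed $y^{\mathrm I}$, the feasible points form a polytope whose vertices are the feasible $\pi_I(y^{\mathrm I})$. Hence $Y(x)$ consists exactly of the points

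$$
\sum_{I\in\mathcal I}\mu_I\pi_I(y^{\mathrm I}),\qquad y^{\mathrm I}\in S_{\mathcal I},\quad\mu\ge0,\quad\sum_I\mu_I=1, \tag{3.4}
$$

where $\mathcal I$ ranges over a constant number of families.

Each $S_{\mathcal I}$ is defined by at most $q2^q$ inequalities. Their matrix does not depend on $x$, and their recession cone is trivial by (A1). We clear the denominators of the matrix and round the right-hand sides down, which takes a constant number of roundings. Algorithm 1 then yields an $(\eta/2)$-net of $S_{\mathcal I}$.

We output the points (3.4) with $y^{\mathrm I}$ in this net and $\mu$ in a rational grid on the simplex. We choose the grid, of polynomial size, so that it contains a point within $\ell_1$-distance $\eta$ of every weight vector.

For fixed $\mu$, expression (3.4) is an affine map of $S_{\mathcal I}$ into $Y(x)$. Replacing $y^{\mathrm I}$ by a suitable net point therefore changes (3.4) by an element of $\frac\eta2\Delta(Y(x))$. Replacing $\mu$ by a grid point $\mu'$ then changes it by an element of $\frac12\|\mu-\mu'\|_1\Delta(Y(x))$. The output is thus an $\eta$-net. ∎

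We will also need to recognize the optimal value of the follower. To this end, we regard a bounded scalar $\tau$ as an additional upper-level variable and as an additional component of $t$. It is continuous in (S1) and integral in (S2) and (S3).

**COROLLARY 3.7.** *Under the assumptions of Theorem 3.1, and for $d\in\mathbb Z^m$, there is a short program that outputs an $\eta$-net of $\{y\in Y(x):d^\top y\le\tau\}$ and decides whether $\{y\in Y(x):d^\top y<\tau\}$ is empty.*

*Proof.* The first set has the same form as $Y(x)$, with one more row. In (S2) and (S3), so does the second, because the strict inequality reads $d^\top y\le\tau-1$. The set is empty exactly if its net is.

In (S1), the second set is nonempty if and only if some basis $I$ and some $y^{\mathrm I}\in S_{\{I\}}$ satisfy $d^\top\pi_I(y^{\mathrm I})<\tau$. After clearing denominators, this inequality has the form $a^\top y^{\mathrm I}<\psi(t)$ with $a$ integral. It is equivalent to $a^\top y^{\mathrm I}\le-\lfloor-\psi(t)\rfloor-1$. One call of Algorithm 1 for each basis therefore decides the question. ∎

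## 4. Solution procedures

### 4.1. Linear problems

On each cell, a net replaces the universal quantifier of $\mathcal{PB}$ by polynomially many linear constraints. All of these constraints share the same few integer variables.

**THEOREM 4.1** (linear problem). *Assume that $\mathcal{PB}$ is linear and that (A1) and one of (S1)–(S3) hold. Given $\gamma\in\mathbb Q$, one can, in time polynomial in the input length and $1/\eta$, either find an $\eta$-feasible $x$ with $c^\top x\le\gamma$ or correctly conclude that no feasible $x$ has $c^\top x\le\gamma$.*

*If the problem is pure integer, one can within the same bound either find an $\eta$-feasible decision whose objective value is at most the optimal value of $\mathcal{PB}$, or correctly conclude that $\mathcal{PB}$ is infeasible.*

The number of coupling constraints is unrestricted. In (S1), so is the number of continuous upper-level variables.

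*Proof.* Choose an integer $V$ of polynomial length with $|d^\top y|<V$ for all feasible pairs, and let $\tau\in[-V,V]$. Apply Lemma 3.2 to the program of Corollary 3.7. Keep only the cells on which $\{y\in Y(x):d^\top y<\tau\}$ is empty. To each kept cell whose list $\Phi_C$ is empty, add the equation $\tau=V$.

If $Y(x)\ne\emptyset$, then $(x,\tau)$ extends to a point of a kept cell with integral $w$ exactly when $\tau$ is the optimal lower-level value. If $Y(x)=\emptyset$, this happens exactly when $\tau=V$. In both cases, $\Phi_C$ yields an $\eta$-net of $\mathcal Y(x)$.

For each kept cell, we use (F1) to solve the system

$$
\begin{gathered}
x\in X,\qquad c^\top x\le\gamma,\qquad(x,\tau,w)\in C,\\
g_i(x,\phi(x,\tau,w))\le0\qquad\forall\phi\in\Phi_C,\ \ i=1,\dots,p,
\end{gathered}
$$

with $w$ integral and $\tau$ in its domain. Every feasible $x$ with $c^\top x\le\gamma$ extends to a solution of one of these systems, because the net is contained in $\mathcal Y(x)$. Conversely, every solution is $\eta$-feasible by (3.1). The second statement follows by bisection over integer values of $\gamma$. ∎

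Two consequences involve no relaxation of any constraint. The first concerns the standard formulation of the pessimistic problem, in which the leader minimizes a worst-case cost.

**COROLLARY 4.2.** *Assume that the problem is pure integer and that the assumptions of Theorem 4.1 hold.*

1. *Suppose that $X$ and all $Y(x)$, $x\in X$, are nonempty. Let $F_1,\dots,F_p$ be affine functions with integer coefficients that are nonnegative on the feasible pairs. Then*
$$
\min_{x\in X}\ \max_{y\in\mathcal Y(x)}\ \max_{i}F_i(x,y) \tag{4.1}
$$
*can be solved within a factor $1/(1-\eta)$ in time polynomial in the input length and $1/\eta$.*
2. *In (S1) and (S2), suppose that each $g_i(x,\cdot)$ varies by at most a given integer $\Gamma\ge1$ over each $\mathcal Y(x)$. Then $\mathcal{PB}$ can be solved exactly in time polynomial in the input length and $\Gamma$.*

*Proof.* For the first part, we minimize a new bounded integer variable $x_0$ subject to the coupling constraints $F_i(x,y)\le x_0$. Theorem 4.1 returns $(x,x_0)$ with $x_0$ at most the optimal value of (4.1). Since $F_i\ge0$, condition (2.1) implies $(1-\eta)\max_{\mathcal Y(x)}F_i\le x_0$ for all $i$.

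For the second part, take $\eta=1/(\Gamma+1)$. Then (2.1) gives $\max_{\mathcal Y(x)}g_i<1$, and this maximum is an integer. ∎

*Remark* 4.3. Problem (4.1) is NP-hard for $(n,m,q)=(1,2,3)$, as one sees by adding a common large constant to the functions $g_i$ of Theorem 2.1.

For $m=1$ and fixed $n$, on the other hand, the pure integer linear problem can be solved exactly in polynomial time. One test identifies the binding bounds on $y$, two roundings give the endpoints of the integer interval, and a further test decides whether it is empty. Affine constraints need only be checked at the endpoints, so these can replace the net in the proof of Theorem 4.1. This completes Table 1.1.

### 4.2. Nonconvex problems

Fix a rational box with nonempty interior that contains $X$ in its projection and contains all feasible pairs. Let $|\cdot|$ be the maximum norm, scaled coordinatewise so that every side of the box has length one. We assume the following.

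(A2) The functions $f$, $g$, and $h$ are Lipschitz continuous on the box with respect to $|\cdot|$, with a known rational constant $L>0$.

We access these functions only through their values, and we count each evaluation and each comparison of values as one step. Because of the scaling, $\delta/L$ below is a relative accuracy. The variables themselves may range over exponentially many integers.

We first show that polynomially many decisions represent everything the leader can offer to the follower. The representatives do not depend on $f$, $g$, or $h$.

**PROPOSITION 4.4** (universal discretization). *Assume that $n$ is fixed and that (A1) and one of (S1)–(S3) hold. One can compute in polynomial time a finite set $\hat X\subseteq X$ and finite sets $\hat Y(\hat x)\subseteq Y(\hat x)$, $\hat x\in\hat X$, with the following properties.*

1. *Every point of $Y(\hat x)$ is within distance $\eta$ of a point of $\hat Y(\hat x)$.*
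2. *Every $x\in X$ has a representative $\hat x\in\hat X$ with $|x-\hat x|\le\eta$ such that every point of either of the sets $Y(x)$ and $\hat Y(\hat x)$ is within distance $2\eta$ of a point of the other.*

*Proof.* We append one test to the program from the proof of Theorem 3.1. It compares each coordinate of $x$, and each coordinate of each output point, with the values of a grid of mesh at most $\eta$ on the box. The program remains short. In each cell of Lemma 3.2, we use (F1) to find a point $(\hat x,\hat w)$ with $\hat x\in X$ and $\hat w$ integral. We let $\hat Y(\hat x)$ be the output at this point.

Vectors in $\Delta(Y(x))$ have norm at most one, so every point of $Y(x)$ is within $\eta$ of the net of $Y(x)$. This proves the first property. If $(x,w)$ and $(\hat x,\hat w)$ lie in the same cell $C$, then $|x-\hat x|\le\eta$ and $|\phi(x,w)-\phi(\hat x,\hat w)|\le\eta$ for all $\phi\in\Phi_C$. The second property follows from the triangle inequality. ∎

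Following [20], let $\mathcal{PB}(\epsilon)$ be the problem obtained from $\mathcal{PB}$ by replacing $\mathcal Y(x)$ with

$$
\mathcal Y_\epsilon(x)=\{y\in Y(x):h(x,y)<h(x,y')+\epsilon\ \ \forall y'\in Y(x)\}.
$$

We denote its infimum by $\operatorname{val}(\epsilon)$.

**Algorithm 2.** The input includes $\epsilon$ and a rational tolerance $\delta\in(0,\epsilon)$.

1. **Discretization.** Set $\eta=\min\{1/2,\delta/(5L)\}$, and compute the sets of Proposition 4.4.
2. **Lower level.** For each $\hat x\in\hat X$, let $\hat h(\hat x)$ be the minimum of $h(\hat x,\cdot)$ over $\hat Y(\hat x)$. Accept $\hat x$ if $g(\hat x,\hat y)\le2L\eta$ for every $\hat y\in\hat Y(\hat x)$ with $h(\hat x,\hat y)<\hat h(\hat x)+\epsilon-4L\eta$.
3. **Upper level.** Return an accepted decision that minimizes $f$. If there is none, report that $\mathcal{PB}(\epsilon)$ is infeasible.

**THEOREM 4.5** (nonconvex dependent problem). *Assume that (A1) and (A2) hold, that $n$ is fixed, and that (S1) or (S2) holds. Algorithm 2 runs in time polynomial in the input length and $L/\delta$. It either correctly reports that $\mathcal{PB}(\epsilon)$ is infeasible, or it returns $\hat x\in X$ with*

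$$
f(\hat x)\le\operatorname{val}(\epsilon)+\delta\qquad\text{and}\qquad g(\hat x,y)\le\delta\quad\forall y\in\mathcal Y_{\epsilon-\delta}(\hat x).
$$

*Proof.* The running time follows from Proposition 4.4. Let $h^*(x)$ denote the optimal lower-level value.

Let $x$ be feasible in $\mathcal{PB}(\epsilon)$, and let $\hat x$ be its representative. We show that $\hat x$ is accepted. This is clear if $\hat Y(\hat x)$ is empty. Otherwise $Y(x)$ is nonempty, and $\hat h(\hat x)\le h^*(x)+2L\eta$. For any $\hat y$ examined in step 2, choose $y\in Y(x)$ with $|y-\hat y|\le2\eta$. Then

$$
h(x,y)\le h(\hat x,\hat y)+2L\eta<\hat h(\hat x)+\epsilon-2L\eta\le h^*(x)+\epsilon.
$$

Hence $g(x,y)\le0$, and so $g(\hat x,\hat y)\le2L\eta$. Thus $\hat x$ is accepted, and $f(\hat x)\le f(x)+L\eta$. This proves that an infeasibility report is correct, and it proves the bound on the objective value.

Now let $\hat x$ be any accepted decision, and let $y\in\mathcal Y_{\epsilon-\delta}(\hat x)$. Choose $\hat y\in\hat Y(\hat x)$ with $|y-\hat y|\le\eta$. Since $h^*(\hat x)\le\hat h(\hat x)$ and $\delta\ge5L\eta$,

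$$
h(\hat x,\hat y)<h^*(\hat x)+\epsilon-\delta+L\eta\le\hat h(\hat x)+\epsilon-4L\eta.
$$

Therefore $g(\hat x,y)\le g(\hat x,\hat y)+L\eta\le3L\eta\le\delta$. ∎

Unless P = NP, the dependence on $L/\delta$ cannot be made polylogarithmic: apply the theorem to the instances of Theorem 2.1 with integral data, $\epsilon=1$, and $\delta=1/2$. Nor can $q$ be left unrestricted for $m\ge3$, since the instances of Proposition 2.3 satisfy (A2) with $L=3p^2$.

A Slater-type condition, analogous to the one used for independent problems in [20, Remark 3.6], gives convergence to the original problem through exactly feasible decisions.

**COROLLARY 4.6** (convergence). *Under the assumptions of Theorem 4.5, run Algorithm 2 with $\epsilon=2\delta$ and with $g+\delta$ in place of $g$. Every returned decision $x_\delta$ is feasible in $\mathcal{PB}$. Suppose in addition that $\mathcal{PB}$ has a minimizing sequence of decisions $x$ with $g(x,y)<0$ for all $y\in\mathcal Y(x)$. Then a decision is returned for all sufficiently small $\delta$, and $f(x_\delta)$ tends to the infimum of $\mathcal{PB}$ as $\delta\searrow0$.*

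*Proof.* Feasibility follows from Theorem 4.5 and the inclusion $\mathcal Y(x_\delta)\subseteq\mathcal Y_\delta(x_\delta)$.

Fix a member $x$ of the minimizing sequence. For all small $\delta$, we have $g(x,\cdot)+\delta\le0$ on $\mathcal Y_{2\delta}(x)$. Otherwise, the compactness of $Y(x)$ would produce a point $y\in\mathcal Y(x)$ with $g(x,y)\ge0$. Theorem 4.5 now shows that, for all small $\delta$, a decision is returned and satisfies $f(x_\delta)\le f(x)+\delta$. Passing along the minimizing sequence completes the proof. ∎

## 5. Conclusions

In fixed dimension, the optimistic and the pessimistic integer linear bilevel problem differ in complexity unless P = NP. The pessimistic problem is hard even when the follower chooses a lattice point in a triangle. This hardness concerns high accuracy only. If the follower has a fixed number of variables and constraints, its feasible region can be approximated for all upper-level decisions at once, with a number of auxiliary integer variables that does not depend on the accuracy. In fixed dimension, this yields fully polynomial schemes that need neither independence nor convexity of $f$, $g$, and $h$.

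The degrees of our polynomials grow very quickly with $m$ and $q$, and we do not claim that the algorithms are practical as stated. One open question is whether the exponent of $1/\eta$ can be made polynomial in these parameters. Another is whether the cells can be generated on demand within an iterative scheme such as that of [20].
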